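\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\exend}{\hfill$\bullet$}

\title{How many public signals are needed\\ to infer the prior in a routing game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A traffic information system can recover the prior of its users from the equilibrium flows that follow its public signals, and with $m$ states it never needs more than $m$ signals. We ask for the least number that suffices. For any network with continuous, strictly increasing costs, we characterize this number by a connectivity condition on partitions of the states. The characterization is exact on an open dense set of priors, and is off by at most one signal for every prior. For generic costs the condition reduces to counting the independent cycles that carry traffic. When costs are affine, the state shifts only their offsets, and all states use the same roads, we obtain a closed formula and one optimal scheme that identifies all priors. When the set of used roads can change, the least number of signals is NP-hard to approximate within a factor $m^{1-\epsilon}$, even on parallel links.
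\end{abstract}

\section{Introduction}
A \emph{traffic information system} (TIS) usually knows more about road conditions than the drivers it serves, and it can affect their routes by choosing what to announce. In the language of Bayesian persuasion~\cite{KG}, the TIS fixes a random map from states to signals, the drivers update their prior on hearing a signal, and traffic settles in a Wardrop equilibrium. The outcome depends on the prior, which the TIS may not know.

Verbree and Cherukuri~\cite{VC} use this dependence to measure the prior. They prove that if two of the $m$ states have different equilibria, then some scheme with $m$ public signals produces flows that determine the prior. Their scheme extracts one equation from each of $m-1$ signals, however large the network is. They remark that a signal sent in more than two states may reveal more, but do not analyze such signals.

This paper asks how few signals can suffice. The number matters because every signal whose flow is to be observed takes at least one play of the game.

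\subsubsection*{Literature review}
To our knowledge, the bound $m$ of~\cite{VC} is the best available, and the minimum has not been studied. Li and Lin~\cite{LL1,LL2} learn the prior of a single receiver from its actions. They also use two-state signals, one probability ratio at a time, and their criterion is regret. Hu and Ferguson~\cite{HF} design schemes for congestion games that tolerate errors in the beliefs. For a known prior, minimizing travel time by public signals is hard to approximate~\cite{BCKS}. Griesbach et al.~\cite{GHKK} show that, for affine costs with uncertain offsets, the equilibrium is affine in the belief as long as its support is fixed, and they trace that hardness to the choice of supports. We find a similar divide for identification.

Our main tool is a theorem of Lov\'asz~\cite{Lo} on generic hyperplane sections of subspaces, which Lov\'asz and Yemini~\cite{LY} applied to rigidity. The linear algebra in Lemma~\ref{lem:partition} belongs to that theory. For two subspaces it is the argument by which Antolini, Dewar and Tanigawa~\cite{ADT} prove a theorem of Bernstein~\cite{Be}. For equal subspaces it corresponds to the parallel rigidity of Whiteley~\cite{Wh} and of Develin, Martin and Reiner~\cite{DMR}. Our contribution is the reduction of identification to this setting, with no smoothness assumption on the costs, and the resulting bounds, formulas and hardness.

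\subsubsection*{Setup and contributions}
We keep the model of~\cite{VC} and write $N(q)$ for the least number of signals in a scheme that identifies the prior $q$. Our results are as follows.
\begin{enumerate}
\item[(i)] For an open dense set of priors, $N(q)$ is the least number of posteriors into which $q$ can be split so that every partition of the states into $k$ blocks is crossed by at least $k-1$ equilibrium equations. Dropping the requirement that the posteriors average to $q$ gives a number $\sigma$ that depends only on the game, and $\sigma\le N(q)\le\sigma+1$ for every prior (Theorem~\ref{thm:main}).
\item[(ii)] For almost all cost offsets, $\sigma=\lceil (m-1)/\beta^*\rceil$, where $\beta^*$ is the largest number of independent cycles in a subnetwork used at equilibrium. For analytic costs with a fixed set of used paths, we give a formula for $\sigma$ and show that a random scheme with $\sigma+1$ signals works (Propositions~\ref{prop:generic} and~\ref{prop:analytic}).
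\item[(iii)] For affine costs with uncertain offsets and a fixed set of used edges, we find $N(q)$ for every prior and construct one optimal scheme that identifies all priors (Theorem~\ref{thm:affine}).
\item[(iv)] If the used edges can change, approximating $N(q)$ within $m^{1-\epsilon}$ is NP-hard (Theorem~\ref{thm:hard}). The bound of~\cite{VC} is thus essentially the best worst-case approximation available in polynomial time, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:model} states the problem. Section~\ref{sec:general} treats arbitrary costs. Section~\ref{sec:special} contains the explicit formulas and the hardness result, and Section~\ref{sec:conclusions} concludes.

\medskip\noindent\textbf{Notation:}
We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector and $\ee_s$ for a unit vector. Entrywise products and quotients are $v\circ w$ and $v/w$. A vector is \emph{positive} if all its entries are. For $P\subseteq[m]$, the space $\R^P$ consists of the vectors of $\R^m$ that vanish outside $P$. The number of blocks of a partition $\pi$ is $|\pi|$.

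\section{Model and problem statement}\label{sec:model}
One unit of traffic travels from an origin to a destination in a directed graph with edge set $\mathcal E$. Parallel edges are allowed. Let $\mathcal P$ be the set of simple origin--destination paths and $\iota_p\in\R^{\mathcal E}$ the incidence vector of the path $p$. The feasible edge flows form the polytope $\mathcal Y=\operatorname{conv}\{\iota_p : p\in\mathcal P\}$. In state $s\in[m]$, edge $e$ has a known, continuous, strictly increasing cost $C_e^s:\R_{\ge0}\to\R_{\ge0}$. For $y\in\mathcal Y$, define vectors in $\R^m$ by
\[
c_p(y):=\Big(\sum_{e\in p}C_e^s(y_e)\Big)_{s\in[m]},\qquad
B(y):=\Big(\sum_{e\in\mathcal E}\int_0^{y_e}C_e^s(t)\,dt\Big)_{s\in[m]}.
\]

A \emph{belief} is a nonzero vector $\psi\in\R^m_{\ge0}$. We do not normalize beliefs, since scaling does not affect route choice. The Wardrop equilibrium edge flow $y(\psi)$ is the unique minimizer of $\psi^\top B(y)$ over $\mathcal Y$, see~\cite{BMW}, and it is continuous in $\psi$, see~\cite[Sec.~III-A]{VC}. We write $y^s:=y(\ee_s)$. As in~\cite{VC}, we assume throughout that
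\begin{equation}\label{eq:assume}
y^1,\dots,y^m\text{ are not all equal.}
\end{equation}
Otherwise $y(\cdot)$ is constant and nothing can be learned.

A path is \emph{used} at $y$ if all its edges carry positive flow. For $y\in\mathcal Y$ we have
\begin{equation}\label{eq:wardrop}
y=y(\psi)\iff\text{every path used at $y$ minimizes $p\mapsto\psi^\top c_p(y)$.}
\end{equation}
Indeed, a path decomposition of $y$ involves only used paths, which gives one direction. Conversely, at equilibrium every edge with positive flow lies on a shortest path. Its cost is then the difference between the distances of its endpoints from the origin, so any path made of such edges is shortest.

Let $\UU(\psi)$ be the set of used paths at $y(\psi)$, and let $\Sh(\psi)$ be the set of paths minimizing $\psi^\top c_p(y(\psi))$. By continuity, all beliefs $\psi'$ near $\psi$ satisfy
\begin{equation}\label{eq:nested}
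\UU(\psi)\subseteq\UU(\psi')\subseteq\Sh(\psi')\subseteq\Sh(\psi).
\end{equation}

A \emph{prior} is a positive probability vector $q\in\R^m$. A \emph{scheme} $\Phi$ with $z$ signals is a list of nonzero vectors $\phi^1,\dots,\phi^z\in\R^m_{\ge0}$ with sum $\one$. Here $\phi^u_s$ is the probability of signal $u$ in state $s$. By Bayes' rule, signal $u$ leads to the belief $\phi^u\circ q$.

\begin{definition}[Identification and the number of signals]
A scheme is \emph{$q$-identifying} if no prior $q'\ne q$ satisfies $y(\phi^u\circ q')=y(\phi^u\circ q)$ for all $u$. The least number of signals in a $q$-identifying scheme is $N(q)$.
\end{definition}

The definition in~\cite{VC} also admits competitors $q'$ with zero entries. This makes no difference: the conditions~\eqref{eq:wardrop} are linear in $q'$, so $(q+q')/2$ would be a positive competitor. The existence result of~\cite[Sec.~III-B]{VC} states that, under~\eqref{eq:assume},
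\begin{equation}\label{eq:VC}
N(q)\le m\quad\text{for every prior }q.
\end{equation}

\subsection{Main idea and motivating example}
A prior has $m-1$ degrees of freedom. If a flow supplies $r$ equations, one may hope that $\lceil(m-1)/r\rceil$ signals suffice. The next example shows that this depends on how the equations are spread over the states.

\begin{example}[Counting equations is not enough]\label{ex:first}
Take three parallel links and five states. Link $j$ has cost $x+1-a^s_j$ at flow $x$ in state $s$, where $a^1,\dots,a^5\in\R^3$ are positive probability vectors. Then $y(\psi)=\sum_s\psi_sa^s/\sum_s\psi_s$, so each flow supplies up to two equations.

Suppose that no three of the $a^s$ are collinear. Send the first signal in states $1,2$, the second in states $4,5$, and toss a coin in state $3$. The barycentric coordinates of the two flows reveal $q_1:q_2:q_3$ and $q_3:q_4:q_5$. Two signals therefore identify every prior.

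Now suppose that $a^1=a^2=a^3$, while $a^3,a^4,a^5$ are not collinear. A flow can still supply two equations. However, for any scheme with two signals there is a nonzero $v\in\R^{\{1,2,3\}}$ orthogonal to $\phi^1$ and $\phi^2$, and hence to $\one$. For small $\epsilon$, the priors $q$ and $q+\epsilon v$ produce the same flows. \exend
\end{example}

In the second case, each signal spends one equation inside the block $\{4,5\}$. Only two equations remain to relate the four blocks $\{1\},\{2\},\{3\},\{4,5\}$, and three are needed. We will show that, generically, a partition of this kind is the only possible obstruction.

\section{Counting the signals: General case}\label{sec:general}
It is convenient to treat the prior and the scheme as one object. A \emph{splitting} of length $z$ is a tuple $(\psi^1,\dots,\psi^z)$ of beliefs whose sum $\bar\psi$ is positive. It determines the prior $q=\bar\psi/\one^\top\bar\psi$ and the scheme $\phi^u=\psi^u/\bar\psi$, and every pair $(q,\Phi)$ arises in this way. We call the splitting \emph{identifying} if $\Phi$ is $q$-identifying.

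Section~\ref{ssec:rank} relates identification to a rank condition. Section~\ref{ssec:partition} turns that into a condition on partitions, and Section~\ref{ssec:main} draws the conclusions for $N(q)$.

\subsection{Beliefs and equilibrium equations}\label{ssec:rank}
For a belief $\psi$ with $y=y(\psi)$, set
\begin{align*}
T(\psi)&:=\spn\{c_p(y)-c_{p'}(y):p,p'\in\UU(\psi)\}, & E(\psi)&:=\psi\circ T(\psi),\\
T^+(\psi)&:=\spn\{c_p(y)-c_{p'}(y):p,p'\in\Sh(\psi)\}, & E^+(\psi)&:=\psi\circ T^+(\psi).
\end{align*}
The space $T(\psi)$ depends only on $y$ and consists of the equations that the TIS reads off this flow. The space $T^+(\psi)$ also records ties with unused paths. Both are orthogonal to $\psi$, so $E(\psi)\subseteq E^+(\psi)\subseteq\one^\perp$.

\begin{lemma}[Beliefs with the same flow]\label{lem:same}
If $y(\psi')=y(\psi)$, then $\psi'\perp T(\psi)$. If a belief $\psi'\perp T^+(\psi)$ is close enough to $\psi$, then $y(\psi')=y(\psi)$.
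\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:wardrop}. For the second, evaluate costs at $y(\psi)$ under $\psi'$. The paths in $\Sh(\psi)$ remain tied and the others remain longer, so~\eqref{eq:wardrop} applies.
\end{proof}

An unused shortest path gives the TIS an inequality, and several inequalities may combine into an equation. A lower bound on $N(q)$ has to allow for this. The next lemma shows that a small change of belief turns all such information into equations between used paths.

\begin{lemma}[Replacing ties by used paths]\label{lem:ties}
For every belief $\psi$ there are beliefs $\psi^{(n)}\to\psi$ such that each vector of $E^+(\psi)$ is a limit of vectors $x^{(n)}\in E(\psi^{(n)})$.
\end{lemma}
\begin{proof}
We perturb $\psi$ only within its support. The other states affect neither the flows nor the spaces $E$ and $E^+$, so we delete them and assume that $\psi$ is positive. Write $y=y(\psi)$, $c_p=c_p(y)$ and $\Sh=\Sh(\psi)$. For $\RR\subseteq\Sh$, let $L_\RR:=\spn\{c_p-c_{p'}:p,p'\in\RR\}$, and put $L:=L_\Sh=T^+(\psi)$. We may assume that $L\neq\{0\}$. By continuity of flows and costs, it suffices to find $\psi^{(n)}\to\psi$ and a set $\RR$ with $\UU(\psi^{(n)})=\RR$ and $L_\RR=L$.

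\emph{Step 1: Choosing a direction.}
Let $J$ be the Jacobian matrix of $B$ at $y$, so that $J\iota_p=c_p$. Then $\bar c:=Jy$ is a convex combination of the $c_p$ with $p\in\UU(\psi)$. Hence the vectors $c_p-\bar c$, $p\in\Sh$, span $L$, and their positive combinations fill an open subset of $L$. Choose weights $\omega_p>0$ such that
\[
\kappa:=\sum_{p\in\Sh}\omega_p(c_p-\bar c)
\]
lies in none of the finitely many spaces $L_\RR\ne L$.

\emph{Step 2: Choosing the beliefs.}
Let $\delta:=\frac12\min_s\psi_s$. For $v\in L$ with $\|v\|\le\delta$, define
\[
g(v):=\max_{x\in\mathcal Y}\,(\psi+v)^\top\big(B(y)-B(x)\big).
\]
We have $g(v)\ge0$, with equality exactly when $y(\psi+v)=y$. The maximizer is unique, so by Danskin's theorem $g$ is differentiable, with gradient $\Pi\big(B(y)-B(y(\psi+v))\big)$. Here $\Pi$ is the orthogonal projection onto $L$.

For $t>0$, let $v_t$ minimize $g(v)+t\kappa^\top v$ over this ball. Comparison with $v=0$ gives $0\le g(v_t)\le-t\kappa^\top v_t$. Thus any limit point $v$ of $v_t$ as $t\downarrow0$ satisfies $y(\psi+v)=y$ and $\kappa^\top v\le0$. By~\eqref{eq:wardrop},
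\[
v^\top(c_p-\bar c)=(\psi+v)^\top(c_p-\bar c)\ge0\qquad\text{for all }p\in\Sh.
\]
Since $\kappa^\top v\le 0$ and all $\omega_p$ are positive, these numbers are all zero. So $v\perp L$, that is, $v=0$. Consequently $v_t\to0$, and $v_t$ is interior to the ball for small $t$. With $y_t:=y(\psi+v_t)$, the first-order condition reads
\begin{equation}\label{eq:foc}
\Pi\big(B(y_t)-B(y)\big)=t\kappa .
\end{equation}

\emph{Step 3: Identifying the used paths.}
Write $B(y_t)-B(y)=h_t+\eta_t$, where $h_t:=J(y_t-y)$. Every component of $B$ is convex, so $\eta_t\ge0$. By~\eqref{eq:nested}, for small $t$ both $y$ and $y_t$ are convex combinations of the $\iota_p$ with $p\in\UU(\psi+v_t)\subseteq\Sh$. Therefore $h_t\in L_{\UU(\psi+v_t)}\subseteq L$, and in particular $\psi^\top h_t=0$. Optimality of $y_t$ gives $(\psi+v_t)^\top(h_t+\eta_t)\le0$, whence
\[
\delta\|\eta_t\|\le(\psi+v_t)^\top\eta_t\le-v_t^\top h_t\le\|v_t\|\,\|h_t\|.
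\]
Equation~\eqref{eq:foc} now gives $\|h_t-t\kappa\|\le\|v_t\|\|h_t\|/\delta$. As $v_t\to0$, it follows that $h_t/t\to\kappa$. Choose $t_n\downarrow0$ such that $\UU(\psi+v_{t_n})$ is a fixed set $\RR$. Then $\kappa\in L_\RR$, and the choice of $\kappa$ forces $L_\RR=L$.
\end{proof}

We call a splitting \emph{spanning} if $\sum_uE(\psi^u)=\one^\perp$.

\begin{lemma}[Identifying and spanning splittings]\label{lem:span}
The spanning splittings of length $z$ form an open set, and each is identifying. Conversely, every identifying splitting satisfies
\begin{equation}\label{eq:plus}
\textstyle\sum_uE^+(\psi^u)=\one^\perp
\end{equation}
and is a limit of spanning splittings of the same length.
\end{lemma}
\begin{proof}
A spanning splitting has $m-1$ independent vectors of the form $\psi^u\circ(c_p-c_{p'})(y(\psi^u))$ with $p,p'\in\UU(\psi^u)$. Under a small perturbation these paths stay used and these vectors stay independent. This proves openness.

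Let $q$ be the prior of a spanning splitting, let $q'$ produce the same flows, and put $w=q'/q$. Lemma~\ref{lem:same} gives $w\circ\psi^u\perp T(\psi^u)$, that is, $w\perp E(\psi^u)$ for all $u$. So $w$ is constant and $q'=q$.

If~\eqref{eq:plus} fails, some nonconstant $w$ is orthogonal to every $E^+(\psi^u)$. After subtracting a multiple of $\one$, we have $q^\top w=0$. For small $\epsilon>0$, the vector $q\circ(\one+\epsilon w)$ is then a prior different from $q$. It produces the same flows by Lemma~\ref{lem:same}, because $\psi^u\circ(\one+\epsilon w)\perp T^+(\psi^u)$. Hence identifying splittings satisfy~\eqref{eq:plus}.

Finally, given~\eqref{eq:plus}, choose a basis of $\one^\perp$ from the union of the spaces $E^+(\psi^u)$ and apply Lemma~\ref{lem:ties} to each $\psi^u$. The approximating vectors form a basis of $\one^\perp$ for large $n$.
\end{proof}

\subsection{A condition on partitions of the states}\label{ssec:partition}
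A belief $\psi$ is \emph{regular} if it is positive and $\dim T$ is constant near $\psi$.

\begin{lemma}[Regular beliefs]\label{lem:regular}
The regular beliefs form an open dense set, and $T^+(\psi)=T(\psi)$ for each of them.
\end{lemma}
\begin{proof}
Openness is clear. By~\eqref{eq:nested} and continuity, $\dim T$ is lower semicontinuous. A belief that maximizes $\dim T$ over an open set of positive beliefs is therefore regular, which gives density. If $\psi$ is regular, Lemma~\ref{lem:ties} gives $\dim T^+(\psi)\le\liminf_n\dim T(\psi^{(n)})=\dim T(\psi)$.
\end{proof}

\begin{definition}[Connected splitting]
For a partition $\pi$ of $[m]$, the number of equations at $\psi$ that \emph{cross} $\pi$ is
\[
\lambda_\psi(\pi):=\dim T(\psi)-\sum_{P\in\pi}\dim\big(T(\psi)\cap\R^P\big).
\]
A splitting is \emph{connected} if its beliefs are regular and
\begin{equation}\label{eq:connected}
\sum_{u=1}^z\lambda_{\psi^u}(\pi)\ge|\pi|-1\qquad\text{for every partition $\pi$ of $[m]$.}
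\end{equation}
\end{definition}

If each signal contributed a single equation involving two states, then~\eqref{eq:connected} would say that these pairs form a connected graph on $[m]$. The scheme of~\cite{VC} corresponds to a spanning tree. To handle arbitrary equations we use the following result. Proofs can be found in~\cite{RW} and~\cite[Thm.~2.10]{ADT}.

\begin{theorem}[Lov\'asz~\cite{Lo}]\label{thm:lovasz}
Let $F_1,\dots,F_m$ be nonzero subspaces of a finite-dimensional real vector space. For every linear hyperplane $H$ whose normal lies outside a certain proper algebraic set,
\[
\dim\sum_{s\in[m]}(F_s\cap H)=\min_\pi\sum_{P\in\pi}\Big(\dim\Big(\sum_{s\in P}F_s\Big)-1\Big),
\]
where $\pi$ ranges over the partitions of $[m]$.
\end{theorem}

\begin{lemma}[Connected and spanning splittings]\label{lem:partition}
A spanning splitting of regular beliefs is connected. Every connected splitting is a limit of spanning splittings that produce the same flows.
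\end{lemma}
\begin{proof}
Write $T_u=T(\psi^u)$. For a block $P$, all the spaces $\psi^u\circ(T_u\cap\R^P)$ lie in $\one^\perp\cap\R^P$, which has dimension $|P|-1$. The sum over $P\in\pi$ of the spaces $T_u\cap\R^P$ has codimension $\lambda_{\psi^u}(\pi)$ in $T_u$. Hence
\[
\dim\sum_uE(\psi^u)\le m-|\pi|+\sum_u\lambda_{\psi^u}(\pi),
\]
which proves the first claim.

Now let the splitting be connected, and put $X:=T_1^\perp\times\dots\times T_z^\perp$. By Lemmas~\ref{lem:same} and~\ref{lem:regular}, every $\xi=(\xi^1,\dots,\xi^z)\in X$ near $(\psi^1,\dots,\psi^z)$ consists of positive beliefs with $y(\xi^u)=y(\psi^u)$. Thus $T(\xi^u)=T_u$, and
\[
W:=\Big(\sum_uE(\xi^u)\Big)^\perp=\{w\in\R^m:(w\circ\xi^1,\dots,w\circ\xi^z)\in X\}.
\]
It suffices to show that $\dim W=1$ for all such $\xi$ outside a proper algebraic subset of $X$.

In the dual space $X^*$, let $F_s$ be spanned by the coordinate functionals $v\mapsto v^u_s$, $u\in[z]$. These are nonzero because $\psi^u_s>0$. The projection of $T_u^\perp$ onto $\R^P$ has dimension $|P|-\dim(T_u\cap\R^P)$. Therefore
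\[
\sum_{P\in\pi}\dim\sum_{s\in P}F_s=\sum_u\sum_{P\in\pi}\big(|P|-\dim(T_u\cap\R^P)\big)=\dim X+\sum_u\lambda_{\psi^u}(\pi).
\]
Let $H\subset X^*$ be the hyperplane of functionals that vanish at $\xi$. The annihilator of $F_s\cap H$ is the sum of the annihilator of $F_s$ and $\R\xi$. So $v\in X$ annihilates $F_s\cap H$ exactly when there is a number $w_s$ with $v^u_s=w_s\xi^u_s$ for all $u$. It follows that $w\mapsto(w\circ\xi^u)_u$ is an isomorphism from $W$ onto the annihilator of $\sum_s(F_s\cap H)$. For generic $\xi$, Theorem~\ref{thm:lovasz} gives
\[
\dim W=\dim X-\dim\sum_s(F_s\cap H)=\max_\pi\Big(|\pi|-\sum_u\lambda_{\psi^u}(\pi)\Big).
\]
This is at most $1$ by~\eqref{eq:connected}, and $\one\in W$.
\end{proof}

\subsection{The least number of signals}\label{ssec:main}
Let $\sigma$ be the least length of a connected splitting, and let $r$ be the maximum of $\dim T(\psi)$ over positive beliefs. Neither number depends on the prior.

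\begin{theorem}[Number of signals needed for identification]\label{thm:main}
For any network and any continuous, strictly increasing costs satisfying~\eqref{eq:assume}, the following hold.
\begin{enumerate}
\item[(i)] Outside a closed nowhere dense set, a splitting of length $z$ is identifying if and only if it is connected.
\item[(ii)] Outside a closed nowhere dense set of priors, $N(q)$ is the least length of a connected splitting with sum $q$.
\item[(iii)] Every prior satisfies $\sigma\le N(q)\le\sigma+1$, and $N(q)=\sigma$ on a nonempty open set of priors.
\item[(iv)] We have $\lceil(m-1)/r\rceil\le\sigma\le m-r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Among splittings of length $z$, let $\mathcal I_z$ be the identifying ones, $\mathcal C_z$ the connected ones, and $\mathcal G_z$ the spanning ones whose beliefs are regular. By Lemmas~\ref{lem:span} and~\ref{lem:regular}, $\mathcal G_z$ is open and is dense in the set of spanning splittings. Lemmas~\ref{lem:span} and~\ref{lem:partition} then give
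\begin{equation}\label{eq:sandwich}
\mathcal G_z\subseteq\mathcal I_z\subseteq\overline{\mathcal G_z},\qquad
\mathcal G_z\subseteq\mathcal C_z\subseteq\overline{\mathcal G_z}.
\end{equation}
The boundary of an open set is closed and nowhere dense, which proves (i).

The map from a splitting to its prior is continuous, and it is open on tuples of positive beliefs. Hence the image $O_z$ of $\mathcal G_z$ is open, and the images of $\mathcal I_z$ and $\mathcal C_z$ lie between $O_z$ and its closure. In view of~\eqref{eq:VC}, claim (ii) holds off the boundaries of $O_1,\dots,O_m$.

By~\eqref{eq:sandwich}, the sets $\mathcal G_z$, $\mathcal I_z$ and $\mathcal C_z$ are all empty or all nonempty. So $\sigma\le N(q)$ for every $q$, with equality on $O_\sigma$. In particular $\sigma$ is finite. Fix $(\psi^1,\dots,\psi^\sigma)\in\mathcal G_\sigma$ and any prior $q$. For small $\epsilon>0$, the vectors
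\begin{equation}\label{eq:pad}
\phi^u:=\epsilon\,\psi^u/q\quad(u\le\sigma),\qquad\phi^{\sigma+1}:=\one-\sum_{u\le\sigma}\phi^u
\end{equation}
form a scheme. The splitting $(\phi^u\circ q)_u$ is spanning, so $N(q)\le\sigma+1$. This proves (iii).

The spaces $E(\psi^1),\dots,E(\psi^\sigma)$ span $\one^\perp$, so $m-1\le\sigma r$. For the other bound in (iv), start with a positive belief $\psi$ for which $\dim E(\psi)=r$. Go through $\psi^1,\dots,\psi^\sigma$ and append each belief that enlarges the sum of the spaces $E$. This gives a spanning splitting of length at most $1+(m-1-r)$.
\end{proof}

Since spanning is an open condition, the scheme~\eqref{eq:pad} remains identifying under small changes of both the prior and the scheme. Robust identification therefore costs at most one signal more than identification. Parts (iii) and (iv) also show that $m$ signals can be necessary only if $r=1$.

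\begin{example}[The extra signal can be necessary]
Take two parallel links. Link $2$ costs $x+2$ in every state. Link $1$ costs $x$ in state $1$ and $x+4$ in the other states. Here $r=1$, so $\sigma=m-1$. If a posterior gives state $1$ probability less than $1/4$, then only link $2$ is shortest, and $E^+=\{0\}$. When $q_1<1/4$, every scheme has such a posterior, because the posteriors average to $q$. By~\eqref{eq:plus}, $m-1$ further signals are needed. Thus $N(q)=m=\sigma+1$ for these priors. \exend
\end{example}

\section{Explicit formulas and computational hardness}\label{sec:special}
We now evaluate the number of signals in three classes of games, and then show that it is hard to compute in general.

Let $Z(\psi)$ be a matrix whose rows form a basis of $\spn\{\iota_p-\iota_{p'}:p,p'\in\UU(\psi)\}$, and let $\beta(\psi)$ be its number of rows. Let $C(y)$ be the matrix with entry $C_e^s(y_e)$ in row $e$ and column $s$. Then $T(\psi)$ is the row space of
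\[
D(\psi):=Z(\psi)\,C(y(\psi)).
\]
If $\rho(S)$ denotes the rank of the columns of $D(\psi)$ indexed by $S$, then
\begin{equation}\label{eq:lambda}
\lambda_\psi(\pi)=\rho([m])-\sum_{P\in\pi}\big(\rho([m])-\rho([m]\setminus P)\big).
\end{equation}

\subsection{Generic costs}
The edges with positive flow have positive cost and lie on shortest paths, so they form a subnetwork without directed cycles. Every unit flow on it decomposes into paths, and $y(\psi)$ is positive on all its edges. The rows of $Z(\psi)$ therefore span its cycle space. Thus $\beta(\psi)$ is the number of independent undirected cycles of this subnetwork: its number of edges, minus its number of vertices, plus one.

\begin{proposition}[One equation per cycle]\label{prop:generic}
Fix arbitrary continuous, strictly increasing costs, and add a constant $b^s_e\ge0$ to each $C_e^s$. For almost every matrix $b=(b_e^s)$ for which~\eqref{eq:assume} holds, the property ``connected'' in Theorem~\ref{thm:main} can be replaced by
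\begin{equation}\label{eq:cycles}
\textstyle\sum_u\beta(\psi^u)\ge m-1 .
\end{equation}
In particular $\sigma=\lceil(m-1)/\beta^*\rceil$, where $\beta^*:=\max_\psi\beta(\psi)$ in the perturbed game.
\end{proposition}
\begin{proof}
Fix a positive rational belief $\psi$. The flow $y=y(\psi)$ depends on $b$ only through $b\psi$. On an affine space $\{b:b\psi=\text{const}\}$, the flow and the matrix $Z$ are thus fixed, and $D(\psi)=Z(C(y)+b)$, where $C$ refers to the original costs. As $Z$ has full row rank, this affine function of $b$ maps onto the space of all $\beta(\psi)\times m$ matrices $D$ with $D\psi=0$. Any $m-1$ columns of such a matrix can be prescribed freely.

Put $k:=\min\{\beta(\psi),m-1\}$. For almost every $b$ in the affine space, every $k$ columns of $D(\psi)$ are then independent, so $\rho(S)=\min\{|S|,k\}$. By Fubini's theorem, for almost every $b$ this holds for all positive rational $\psi$ at once. Fix such a $b$.

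With $d:=m-k\ge1$, formula~\eqref{eq:lambda} becomes $\lambda_\psi(\pi)=\sum_{P\in\pi}\min\{|P|,d\}-d$. This is at least $|\pi|-1$ if some block has $d$ or more elements, and it equals $k$ otherwise. Hence $\lambda_\psi(\pi)\ge\min\{|\pi|-1,\beta(\psi)\}$. It follows that every splitting of rational regular beliefs satisfying~\eqref{eq:cycles} is connected.

The set $\mathcal A_z$ of splittings satisfying~\eqref{eq:cycles} is open by~\eqref{eq:nested}, so these rational splittings are dense in it. It contains $\mathcal G_z$, because $\dim T\le\beta$. Therefore $\mathcal G_z\subseteq\mathcal A_z\subseteq\overline{\mathcal G_z}$, and $\mathcal A_z$ can replace $\mathcal C_z$ in the proof of Theorem~\ref{thm:main}. Finally, $\beta^*$ is attained at a positive belief by~\eqref{eq:nested}, so $\mathcal A_z\neq\emptyset$ exactly when $z\beta^*\ge m-1$.
\end{proof}

\subsection{Fixed set of used paths}
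States that describe local incidents are not generic, since each changes only a few edges. The next two results allow such structure. In exchange they assume that beliefs change the amount of traffic on each road, but not which roads are used. In both cases the TIS can choose its scheme without knowing the prior and without iterating.

\begin{proposition}[Analytic costs]\label{prop:analytic}
Suppose that each $C_e^s$ is real analytic with positive derivative on $(0,\infty)$, and that $\UU(\psi)$ is the same for all positive $\psi$. Then $\lambda_\psi$ equals one function $\lambda$ for almost all $\psi$, and
\begin{equation}\label{eq:strength}
\sigma=\max_{|\pi|\ge2}\left\lceil\frac{|\pi|-1}{\lambda(\pi)}\right\rceil .
\end{equation}
For every prior $q$, almost every scheme with $\sigma+1$ signals is $q$-identifying. For almost every prior $q$, almost every scheme with $\sigma$ signals is $q$-identifying, and so $N(q)=\sigma$.
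\end{proposition}
\begin{proof}
We can take the same matrix $Z$ for all positive $\psi$. The flow $y(\psi)$ lies in a fixed translate of the row space of $Z$ and solves $ZC(y)\psi=0$. In coordinates on this translate, the Jacobian is $Z\Lambda Z^\top$, where $\Lambda$ is diagonal and positive on the used edges. This matrix is invertible. By the analytic implicit function theorem and continuity, $y(\psi)$ and $D(\psi)$ are analytic on the positive orthant.

Each minor of $D(\psi)$ thus vanishes either identically or on a closed null set. Off the union of these null sets, $\psi$ is regular and $\rho$ does not depend on $\psi$. By~\eqref{eq:lambda}, neither does $\lambda_\psi$. The open set $\mathcal G_\sigma$ contains a splitting of such beliefs, so $\sigma\lambda(\pi)\ge|\pi|-1$ for all $\pi$. Conversely, if $z\lambda(\pi)\ge|\pi|-1$ for all $\pi$, then any $z$ such beliefs form a connected splitting. This proves~\eqref{eq:strength}.

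Stack the matrices $D(\psi^u)\operatorname{diag}(\psi^u)$ for $u\le\sigma$. Some minor of order $m-1$ is nonzero at a point of $\mathcal G_\sigma$, and hence almost everywhere. So almost every splitting of length $\sigma$ is spanning. For fixed $q$, the schemes with $\sigma+1$ positive signals correspond linearly to an open set of tuples $(\phi^u\circ q)_{u\le\sigma}$. This gives the claim for $\sigma+1$ signals. For $\sigma$ positive signals and $t>0$, the map $(t,q,\Phi)\mapsto(t\phi^u\circ q)_u$ is a diffeomorphism onto the tuples of positive beliefs. The last claim follows by Fubini's theorem.
\end{proof}

When the state changes only the offsets of affine costs, the answer can be read from the equilibria $y^1,\dots,y^m$, and there are no exceptional priors. For nonempty $S\subseteq[m]$, let $d(S)$ be the dimension of the affine hull of $\{y^s:s\in S\}$, and put $d:=d([m])$.

\begin{theorem}[One optimal scheme for all priors]\label{thm:affine}
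Let $C_e^s(x)=a_ex+b_e^s$ with $a_e>0$ and $b_e^s\ge0$, and suppose that $y^1,\dots,y^m$ have the same support. Then for every prior $q$,
\begin{equation}\label{eq:affine}
N(q)=\max\left\{\left\lceil\frac{m-1}{d}\right\rceil,\ \max_{\emptyset\ne S\subseteq[m]}\left\lceil\frac{|S|}{d(S)+1}\right\rceil\right\}.
\end{equation}
One scheme with this number of signals identifies all priors. Given rational $y^1,\dots,y^m$, it can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $\one^\top\psi=1$ and $y=\sum_s\psi_sy^s$. The expected cost of edge $e$ at $y$ is $\sum_s\psi_sC_e^s(y^s_e)$. A path used at $y$ is used at every $y^s$, so it is shortest for each term of this sum. By~\eqref{eq:wardrop},
\begin{equation}\label{eq:mean}
y(\psi)=\sum_s\psi_sy^s\Big/\sum_s\psi_s\qquad\text{for every belief }\psi .
\end{equation}

\emph{Step 1: Lower bound.}
Let a scheme with $z$ signals identify $q$, and let $\hat y^u$ be the flow after signal $u$. By~\eqref{eq:mean}, a prior $q'$ produces the same flows exactly when
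\[
\sum_s\phi_s^u\,(y^s-\hat y^u)\,q'_s=0\qquad\text{for all }u.
\]
Write this system as $Mq'=0$. As $q$ is positive, identification means that $\ker M=\R q$. The rows belonging to one signal have rank at most $d$, so $m-1\le zd$. For a proper subset $S$, no nonzero kernel vector is supported in $S$, so the columns indexed by $S$ are independent. Within the rows of one signal they have rank at most $d(S)+1$. Hence $|S|\le z(d(S)+1)$. For $S=[m]$ this inequality follows from $m\le zd+1$.

\emph{Step 2: Covering the states.}
Let $z$ be the right side of~\eqref{eq:affine}. Call $I\subseteq[m]$ \emph{independent} if the family $(y^s)_{s\in I}$ is affinely independent. This defines a matroid in which $S$ has rank $d(S)+1$. Edmonds' theorem~\cite{Ed} states that a matroid can be partitioned into $z$ independent sets if and only if every set has at most $z$ times as many elements as its rank. It also gives a polynomial algorithm that finds such a partition or shows that none exists.

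So $[m]$ has a partition into independent sets $I_1,\dots,I_z$, some possibly empty. Call a set \emph{full} if it has $d+1$ elements. By moving elements into $I_1$, we may assume that $I_1$ is full.

\emph{Step 3: Connecting the sets.}
An independent set that is not full can be enlarged by an element of any given full independent set. The total number of free places is
\[
\sum_u(d+1-|I_u|)=z(d+1)-m\ge z-1 .
\]
First add an element of $I_1$ to each set that is not full. Then, for each set $I_v\ne I_1$ that was full at the start of this step, add one of its elements to a set that still has a free place. This takes $z-1$ additions, so the places do not run out. We obtain nonempty independent sets $J_1,\dots,J_z$ that cover $[m]$ and form a connected hypergraph.

\emph{Step 4: The scheme.}
In state $s$, send a signal drawn uniformly from $\{u:s\in J_u\}$. By~\eqref{eq:mean}, the posterior after signal $u$ is the vector of barycentric coordinates of the observed flow with respect to $(y^s)_{s\in J_u}$. It reveals $q_s/q_{s'}$ for all $s,s'\in J_u$. By connectedness, these ratios determine $q$.
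\end{proof}

For instance, $m$ states with distinct collinear equilibria need $m-1$ signals. Adding one state whose equilibrium has the same support but lies off the line lowers the number to $\lceil m/2\rceil$, although there is now one more unknown.

Formula~\eqref{eq:affine} tests one set of states at a time. This is no longer enough when the slopes depend on the state.

\begin{example}[Partitions with several large blocks matter]
Put two bundles of three parallel links in series, and let $m=8$. Link $j$ of bundle $i$ costs $\alpha^i_s(x+1-a^s_{ij})$ in state $s$, where $\alpha^1=\one$ and $\alpha^2=(1,2,\dots,8)$. The vectors $a^s_i\in\R^3$ equal $(\frac13,\frac13,\frac13)$, except that
\[
a^1_1=a^3_2=(\tfrac12,\tfrac14,\tfrac14),\qquad a^2_1=a^4_2=(\tfrac14,\tfrac12,\tfrac14).
\]
The flow on bundle $i$ is the average of the $a_i^s$ with weights $\alpha^i_s\psi_s$, so all links are used. Subtracting the cost of link $3$ from those of links $1$ and $2$ shows that $T(\psi)$ has the basis
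\[
\ee_s-\frac{\psi_s}{\psi^\top\alpha^1}\,\alpha^1\quad(s=1,2),\qquad
\ee_s-\frac{\psi_s}{\psi^\top\alpha^2}\,\alpha^2\quad(s=3,4).
\]
Let $\psi$ be positive. Two signals supply eight equations for seven unknowns. Moreover, $\rho(\{1,3,5,6\})=\rho(\{2,4,7,8\})=4$, so $|S|\le2\rho(S)$ for every set $S$ of states.

However, $T(\psi)$ contains $\psi_2\ee_1-\psi_1\ee_2$ and $\psi_4\ee_3-\psi_3\ee_4$. The partition into $\{1,2\}$, $\{3,4\}$ and four singletons has six blocks and $\lambda_\psi(\pi)\le2$. Hence $\sigma\ge3$, and no scheme with two signals identifies any prior. \exend
\end{example}

\subsection{Hardness when the used paths change}
Without the common support in Theorem~\ref{thm:affine}, the TIS must decide which roads each signal should bring into use. This choice can encode graph colouring. We use Zuckerman's theorem~\cite{Zu}: for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\epsilon}$.

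\begin{theorem}[Hardness of approximation]\label{thm:hard}
For every $\epsilon\in(0,1)$, it is NP-hard to approximate $N(q)$ within a factor $m^{1-\epsilon}$. This holds for the uniform prior on parallel links with costs $C_e^s(x)=x+b_e^s$ and $b_e^s\in\{0,1,2,3\}$.
\end{theorem}
\begin{proof}
\emph{Step 1: The game.}
Take a graph on $[n]$ with adjacency relation $\sim$ and chromatic number $\chi$. The states are $0$ and, for each vertex $i$, two states $i$ and $i'$. Thus $m=2n+1$. The links are $0,1,\dots,n$. Link $0$ has offset $0$ in every state. Link $i\ge1$ has offset $0$ in state $i$, offset $2$ in state $i'$, offset $3$ in the states $j$ with $j\sim i$, and offset $1$ in all other states. Link $i$ is used in state $i$ but not in state $0$, so~\eqref{eq:assume} holds.

Under a belief $\psi$, the expected cost of link $i\geq 1$ is $y_i+1-\ell_i(\psi)$, where
\[
\ell_i(\psi):=\Big(\psi_i-\psi_{i'}-2\sum_{j\sim i}\psi_j\Big)\Big/\one^\top\psi .
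\]
Link $0$ costs at most $1$, so link $i$ can be shortest only if $\ell_i(\psi)\ge0$. We show that $\chi/2\le N(q)\le2\chi+1$ for every prior.

\emph{Step 2: From a scheme to a colouring.}
Let $(\psi^1,\dots,\psi^z)$ be identifying. Let $I_u$ be the set of vertices $i$ such that $\psi^u_{i'}>0$ and link $i$ is shortest under $\psi^u$. If $i\in I_u$ and $j\sim i$, then $\psi^u_i>\psi^u_j$. Hence $I_u$ contains no two adjacent vertices.

Let $R$ be the set of vertices in no $I_u$, and let $x\in T^+(\psi^u)$. States $i'$ and $0$ have the same costs except on link $i$. So for $i\in R$, either $\psi^u_{i'}=0$ or $x_{i'}=x_0$. In both cases $(\psi^u\circ x)_{i'}=x_0\psi^u_{i'}$. The projection of $E^+(\psi^u)$ onto the coordinates $\{i':i\in R\}$ therefore has dimension at most one. The projection of $\one^\perp$ has dimension $|R|$, so~\eqref{eq:plus} gives $|R|\le z$. Using one colour for each $I_u$ and one for each vertex of $R$, we get $\chi\le2z$.

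\emph{Step 3: From a colouring to a scheme.}
For each class $I$ of an optimal colouring, with $k=|I|$, take the two beliefs
\[
\ee_0+\sum_{i\in I}\ee_i\qquad\text{and}\qquad\ee_0+\sum_{i\in I}(2\ee_i+\ee_{i'}).
\]
As in~\eqref{eq:pad}, a scheme with $2\chi+1$ signals induces multiples of all these beliefs. For either belief, $\ell_j\le0$ when $j\notin I$, while $\ell_i$ has a common value $\ell>0$ for $i\in I$. This value is $1/(1+k)$ for the first belief and $1/(1+3k)$ for the second. The equilibrium has $y_i=\ell/(k+1)$ for $i\in I$ and $y_0=1-k\ell/(k+1)>0$. Any belief with the same flow must therefore satisfy $\ell_i=\ell$ for all $i\in I$.

Let $q'$ produce the same flows as $q$, and scale $w=q'/q$ so that $w_0=1$. The first belief gives $w_i/(1+\sum_{j\in I}w_j)=1/(1+k)$ for $i\in I$, and hence $w_i=1$. The second then gives
\[
\frac{2-w_{i'}}{1+2k+\sum_{j\in I}w_{j'}}=\frac1{1+3k}\qquad(i\in I).
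\]
So the $w_{i'}$ share a value $t$ with $(2-t)(1+3k)=1+2k+kt$, that is, $t=1$. This holds for every class, so $q'=q$ and $N(q)\le2\chi+1\le3\chi$.

Finally, a number $A$ with $N(q)\le A\le m^{1-\epsilon}N(q)$ satisfies $\chi\le2A\le6(2n+1)^{1-\epsilon}\chi$. For large $n$ this approximates $\chi$ within $n^{1-\epsilon/2}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The number of public signals needed to infer a prior is, up to one signal, a property of the routing game alone. It is governed by the number of equilibrium equations that cross each partition of the states. For generic costs, each independent cycle in use contributes one equation, so a large network can need far fewer signals than there are states. With affine costs, uncertain offsets and a fixed set of used roads, one efficiently computable scheme is optimal for all priors. Once roads can fall out of use, the optimum is hard even to approximate.

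Two questions remain open here. In the setting of Proposition~\ref{prop:analytic} with $\sigma\ge2$, we do not know whether any prior needs the extra signal. We have also assumed exact observations. A scheme with few signals may give poorly conditioned equations, and it would be useful to know how many more signals are needed for a prescribed accuracy under noise.

\end{document}
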